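# The Likelihood Cost of Adversarial Robustness: Universal versus Sample-Specific Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pope, Balaji and Feizi showed that a linear flow loses clean likelihood as it becomes less sensitive to attacks. They also observed that adversarial training does not protect it from universal perturbations. We ask what remains unavoidable when the flow is unrestricted. Let $H_{\rm adv}$ be the best achievable negative log-likelihood (NLL) under sample-specific attacks, and let $0<\Delta\le1$. For all data with a bounded, compactly supported density, we prove that some smooth flow loses at most $\Delta$ in expected log-likelihood under every universal perturbation and has NLL at most $H_{\rm adv}+O(M^{3/4}\log^{1/4}(M/\Delta))$. Here $M$ is a log-volume parameter, which is $O(n)$ for dequantized 8-bit images in dimension $n$. For sample-specific attacks in any norm, the corresponding worst-case excess lies between $(n-1)\log(n/\Delta)-O(n)$ and $n\log(n/\Delta)+O(1)$. Finally, we construct data on which optimal adversarial training leaves a universal sensitivity of at least $1/4-o(1)$ bits per dimension. All results concern population losses, and we give no efficient training algorithm.

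## 1 Introduction

Flow-based generative models such as RealNVP and GLOW (Dinh et al., 2017; Kingma and Dhariwal, 2018) report exact likelihoods, which makes them natural tools for anomaly detection. Pope et al. (2019) showed that small input perturbations can change these likelihoods drastically.

Their theory treats linear flows on Gaussian data. Along the iterates of adversarial training, reducing the sensitivity to $\Delta$ costs about $\frac n2\log(1/\Delta)$ in clean log-likelihood as $\Delta\to0$. Against a *universal* perturbation, where one vector is added to every sample, retraining merely translates the model and leaves its sensitivity unchanged. These findings concern one model class and one training rule. We study how far any model can improve on them.

Our benchmark is $H_{\rm adv}$, the optimal value of the usual adversarial training objective. A model that is insensitive to sample-specific attacks must have clean NLL at least about $H_{\rm adv}$. We first show that it may have to pay far more, because an attacker's steps can be chained through the data. We then show that universal perturbations cannot be chained in this way. This is our main result. It needs no smoothness, log-concavity or concentration of the data, and it rests on the fact that translations commute.

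For data with a bounded, compactly supported density, our contributions are the following.

- We show that sample-specific sensitivity $\Delta$ costs $n\log(n/\Delta)$ above $H_{\rm adv}$ in the worst case, up to $O(n+\log(1/\Delta))$, in every norm (Theorem 3.1).
- We show that universal sensitivity $\Delta$ costs at most $O(M^{3/4}\log^{1/4}(M/\Delta))$ above $H_{\rm adv}$, with $M$ defined in (1) below (Theorem 3.2). For 8-bit images and polynomially small $\Delta$, this is $o(1)$ bits per dimension.
- We construct data on which exact adversarial training fails against universal perturbations (Theorem 4.1). One example covers sample-specific and hybrid training in any norm. The other covers universal training in $\ell_2$, and shows that $H_{\rm adv}$ is the right benchmark in Theorem 3.2.

## 2 Background

### 2.1 Flow-based generative models

A flow is the image of a Gaussian under a diffeomorphism of $\mathbb R^n$. We call any positive continuous probability density $q$ a *model*, and write $\psi=-\log q$. Our lower bounds hold for all models. Our defenses are smooth models, and every smooth positive probability density on $\mathbb R^n$ is the density of a flow (Greene and Shiohama, 1979).

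Logarithms are natural, $|A|$ is volume, $h$ is differential entropy, and $C$ denotes absolute constants. We use two elementary facts.

**(F1)** If $Y$ has a bounded, compactly supported density $f$, then every model satisfies $\mathbb E\psi(Y)\ge h(Y)\ge-\log\|f\|_\infty$. This is Gibbs' inequality.

**(F2)** Given finitely many compact sets $A_i$ of positive volume and positive weights $w_i$ summing to one, some model has $\psi\le\log(|A_i|/w_i)+1$ on each $A_i$. To see this, take smooth $\chi_i\ge1_{A_i}$ with $\int\chi_i\le2|A_i|$, form $\sum_iw_i\chi_i/(e|A_i|)$, and supply the missing mass with a Gaussian.

### 2.2 Adversarial attacks and robustness

Throughout, the data $X$ has a bounded density $p$ with compact support. Perturbations lie in a compact set $K\ni0$, such as an $\ell_2$ or $\ell_\infty$ ball. Define

$$
L_{\rm nat}=\mathbb E\psi(X),\qquad L_{\rm uni}=\max_{\delta\in K}\mathbb E\psi(X+\delta),\qquad L_{\rm adv}=\mathbb E\max_{\delta\in K}\psi(X+\delta).
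$$

The universal and sample-specific *sensitivities* are

$$
S_{\rm uni}=L_{\rm uni}-L_{\rm nat},\qquad S_{\rm adv}=L_{\rm adv}-L_{\rm nat}.
$$

These are the two likelihood drops analyzed by Pope et al. Let $H_{\rm uni}$ and $H_{\rm adv}$ be the infima of $L_{\rm uni}$ and $L_{\rm adv}$ over all models. Finally, put

$$
D=\operatorname{supp}p+K,\qquad M=\max\{2,\ \log(|D|\,\|p\|_\infty)\}.\tag{1}
$$

For uniformly dequantized 8-bit images and $K=[-\epsilon,\epsilon]^n$, we have $M\le n\log(256+2\epsilon)$.

### 2.3 Robustness of generative models

The closest work is Pope et al. (2019). Condessa and Kolter (2020) certify lower bounds on the perturbed likelihood of a variational auto-encoder, and Fetaya et al. (2019) study attacks on generative classifiers. Universal perturbations are due to Moosavi-Dezfooli et al. (2017). Mummadi et al. (2019) and Shafahi et al. (2020) train classifiers against them. For classification, model-independent limits are known through optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2019). We know of no earlier comparison of the two likelihood sensitivities over all models.

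Several of our tools have precedents. The kernel in Theorem 3.1(a) is the $K$-norm mechanism of Hardt and Talwar (2010). Measuring what the endpoint of a random walk reveals about one step is the entropy method of Kaimanovich and Vershik (1983). Finding a slowly expanding piece and transporting it by convolution is analogous to Petridis' (2012) proof of Plünnecke's inequality. Lemma 6.1 is a truncated form of known comparisons between the two directions of relative entropy (Sason and Verdú, 2016).

## 3 Adversarial robustness of unrestricted flow-based generative models

### 3.1 Trade-off between robustness and accuracy

We begin with sample-specific attacks.

**Theorem 3.1.** *Let $K$ be a ball of any norm on $\mathbb R^n$, where $n\ge2$, and let $0<\Delta\le1$.*

*(a) For all data as in Section 2.2, some smooth model has $S_{\rm adv}\le\Delta$ and*
$$L_{\rm nat}\le H_{\rm adv}+n\log(n/\Delta)+3.$$

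*(b) There is data with $M=O(n\log(n/\Delta))$ for which every model with $S_{\rm adv}\le\Delta$ has*
$$L_{\rm nat}\ge H_{\rm adv}+(n-1)\log(n/\Delta)-Cn.$$

The theorems are proved in the appendix. Part (a) is a standard smoothing argument, and part (b) says that no defense does essentially better. The data in (b) lies along a tree. Most of its mass is on thick branches of low entropy, but the leaves fill a large ball. Insensitivity carries the low likelihood of the leaves back to the branches. Thus a logarithmic trade-off of the kind found for linear flows is unavoidable in the worst case.

### 3.2 Universal adversarial perturbation

Linear flows face the same kind of trade-off against universal attacks. Under $\ell_2$ perturbations of radius $\epsilon$, averaging over $\pm\delta$ shows that the model $\mathcal N(\mu,\Sigma)$ has $S_{\rm uni}\ge\epsilon^2/(2\lambda_{\min}(\Sigma))$. Hence $S_{\rm uni}\le\Delta$ forces $L_{\rm nat}\ge\frac n2\log(\pi\epsilon^2/\Delta)$. Unrestricted flows avoid this cost.

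**Theorem 3.2.** *Let $p$ be a bounded density with compact support, let $K\ni0$ be compact, and let $0<\Delta\le1$. There is a smooth model with*

$$
S_{\rm uni}\le\Delta,\qquad L_{\rm nat}\le L_{\rm uni}\le H_{\rm adv}+C\,M^{3/4}\log^{1/4}(M/\Delta).
$$

On the data of Theorem 3.1(b), this excess is $O(n^{3/4}\log(n/\Delta))$. The two attacks are therefore separated on a single distribution.

The proof uses the minimax theorem to fix a law $\nu$ for the perturbation and a large penalty $\lambda$ on sensitivity. The defender wins outright unless $p*\nu\ge(1-1/\lambda)p$. This inequality says that the data leaks at rate at most $1/\lambda$ under the random walk with steps drawn from $\nu$. Because the steps commute, we can build a model for which, at most data points, roughly one step in $\lambda$ or fewer is harmful. The penalty then pays for one harmful step, which costs no more than one sample-specific attack.

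The theorem also relates the cost of the defense to the entropy of the data under uniform noise.

**Corollary 3.3.** *Suppose in addition that $K$ is a norm ball, and let $W$ be uniform on $K$ and independent of $X$. Then*

$$
-\Delta\ \le\ \inf_{S_{\rm uni}\le\Delta}L_{\rm nat}-h(X+W)\ \le\ n\log2+C\,M^{3/4}\log^{1/4}(M/\Delta).
$$

**Proof:** The lower bound follows from $L_{\rm uni}\ge\mathbb E\psi(X+W)$ and (F1). For the upper bound, let $g$ be the density of $X+W$, and put $q(y)=|2K|^{-1}\int_{y+2K}g$. For $\delta\in K$ we have $x+\delta+2K\supseteq x+K$, so Jensen's inequality gives

$$-\log q(x+\delta)\le n\log2-\mathbb E\log g(x+W).$$

Mixing $q$ with a Gaussian of vanishing weight yields $H_{\rm adv}\le h(X+W)+n\log2$. Now apply Theorem 3.2. ∎

## 4 Limits of adversarial training

Adversarial training need not find the models of Theorem 3.2, even with unlimited capacity and exact optimization.

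**Theorem 4.1.**

*(a) For every norm ball $K$ and $n\ge2$, there is data with $M=O(n\log n)$ on which every model satisfies*
$$S_{\rm uni}+(L_{\rm adv}-H_{\rm adv})\ge\tfrac n4\log2-3.$$

*(b) For a Euclidean ball $K$ and all large even $n$, there is data with $M=O(n\log n)$ such that*
$$H_{\rm adv}\ge H_{\rm uni}+\tfrac n4\log2-C\log n,$$
*and every model satisfies*
$$L_{\rm nat}+2S_{\rm uni}\ge H_{\rm adv}-C\log n.$$

By (a), optimal sample-specific training can leave a universal sensitivity of about a quarter of a bit per dimension. The same holds for the hybrid objective $L_{\rm nat}+L_{\rm adv}$ of Pope et al. Indeed, the average of two densities is within $\log2$ of the better one in each loss. So a model within $\tau$ of the hybrid optimum has $L_{\rm adv}-H_{\rm adv}\le\tau+2\log2$.

Since $L_{\rm nat}+2S_{\rm uni}=L_{\rm uni}+S_{\rm uni}$, part (b) gives

$$S_{\rm uni}+(L_{\rm uni}-H_{\rm uni})\ge\tfrac n4\log2-C\log n.$$

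Minimax training against universal perturbations therefore fails too. Part (b) also shows that the bound of Theorem 3.2 is attained up to its error term, and that $H_{\rm adv}$ cannot be replaced there by $H_{\rm uni}$.

## 5 Conclusion

For data with a bounded, compactly supported density, the two attacks have different limits. Insensitivity to sample-specific attacks can cost about $\log(n/\Delta)$ nats per dimension above the adversarial optimum. Insensitivity to universal attacks costs a vanishing amount per dimension above it, provided $M=O(n\log n)$ and $\Delta$ is polynomially small. Our universal defense controls only the average drop in likelihood, and does not address attacks that raise the likelihood of outliers. We do not know whether the exponent $3/4$ is optimal, or whether the defense can be learned efficiently.

## 6 Appendix

Rescaling $\mathbb R^n$ shifts all losses by the same constant and preserves $M$ and the sensitivities. We use this freely.

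### 6.1 Proof of Theorem 3.1

Scale so that $|K|=1$, and let $\|\cdot\|$ be the norm with unit ball $K$.

**Part (a).** Take a model $q^*$ with $L_{\rm adv}\le H_{\rm adv}+1$, and convolve it with the density $\Delta^ne^{-\Delta\|z\|}/n!$. The result $q$ has a $\Delta$-Lipschitz logarithm, and

$$q(x)\ge\frac{\Delta^ne^{-\Delta}}{n!}\min_{x+K}q^*.$$

A further convolution with a smooth density supported in $K$ preserves the Lipschitz bound and changes $\log q$ by at most $\Delta$. The claim follows from $n!\le n^n$.

**Part (b).** Choose $k=2^s$ with $n/\Delta\le k<2n/\Delta$, and let $Y$ be uniform on $kK$. For $0\le i\le s$, the volume bound gives a $2^i$-net in $kK$ with at most $(3\cdot2^{s-i})^n$ points. Let $Y_i$ be a point of this net nearest to $Y$. Then $\|Y_{i+1}-Y_i\|\le3\cdot2^i$. List the points

$$Y_i+\frac{j}{3\cdot2^i}(Y_{i+1}-Y_i),\qquad 0\le i<s,\quad0\le j<3\cdot2^i,$$

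in lexicographic order of $(i,j)$ as $Z_1,\dots,Z_T$, where $T=3(k-1)$. With $Z_0=Y$, consecutive points are at distance at most one.

Let $I$ be uniform on $\{1,\dots,T\}$ and $W$ uniform on $K$, with $Y,I,W$ independent. The data is $X=Z_I+W$. Its density is at most one, so $M\le n\log(k+2)$.

A point with index $(i,j)$ is determined by $(Y_i,Y_{i+1})$. The Shannon entropy of $Z_I$ is therefore at most

$$\log T+\sum_{i<s}\frac{2^i}{k-1}\,2n\log(3\cdot2^{s-i})\le\log k+Cn.$$

Applying (F2) to the sets $z+2K$, with weights $\Pr(Z_I=z)$, gives $H_{\rm adv}\le\log k+Cn$.

Now take any model with $S_{\rm adv}\le\Delta$, and put

$$a_j=\mathbb E\psi(Z_j+W),\qquad s_j=\mathbb E\max_{\delta\in K}\psi(Z_j+W+\delta)-a_j\ge0.$$

We have $a_{j-1}\le a_j+s_j$ and $\sum_{j=1}^Ts_j=TS_{\rm adv}\le6n$. By (F1), $a_0\ge n\log k$. So every $a_j$ is at least $n\log k-6n$, and hence so is $L_{\rm nat}$. Subtracting the bound on $H_{\rm adv}$ proves (b). ∎

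### 6.2 Proof of Theorem 3.2

For a probability density $\rho$ with respect to a probability measure $\nu$, write $\operatorname{Ent}(\rho)=\int\rho\log\rho\,d\nu$.

**Lemma 6.1.** *For $\beta>0$ and $\gamma\ge0$,*
$$\int\min\{\beta\log(1/\rho),\gamma\}\,d\nu\le(\beta+\gamma)\operatorname{Ent}(\rho).$$

**Proof:** Put $y=\gamma/\beta$ and $\varphi(r)=r\log r-r+1\ge0$. It suffices to integrate the inequality

$$\min\{\log(1/r),y\}\le1-r+(1+y)\varphi(r),\qquad r\ge0.$$

For $r\ge1$, this follows from $(r+1)\log r\ge2(r-1)$. For $r=e^{-s}$ with $0\le s\le y$, it follows from $s\le1-e^{-s}+(1+s)\varphi(e^{-s})$, which rearranges to $1+s+s^2/2\le e^s$. For $r<e^{-y}$, it follows from the case $r=e^{-y}$, because the right side decreases on $[0,1]$. ∎

**Parameters.** Scale so that $\|p\|_\infty=1$, and take a Borel version with $0\le p\le1$ that vanishes off the support. Then $|D|\le e^M$ and $h(X)\ge0$. Set

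$$\lambda=\lceil3M/\Delta\rceil,\qquad\ell=3\log\lambda,\qquad\eta=(\ell/M)^{1/4},\qquad\beta=\eta M.$$

Since $\ell\le9\log(M/\Delta)$, it suffices to prove the theorem with error $C\beta$.

Some smooth model equals $e^{-M-1}$ on $D$. It has zero sensitivity, and it shows that $0\le H_{\rm adv}\le M+1$. If $\eta>1/30$, this model proves the theorem. We therefore assume $\eta\le1/30$.

Put

$$\theta=-\log(1-1/\lambda),\qquad m=\lceil\eta\beta\rceil,\qquad N=2m\lambda.$$

From $\lambda\ge3M\ge6$, $\ell\ge5$, $m\le\lambda$ and $\beta=\ell/\eta^3$, we obtain

$$1\le\lambda\theta\le1+\eta,\qquad2N\le e^\ell,\tag{2}$$

$$\eta m\ge\ell/\eta\ge(M+\ell)/\beta+\ell,\tag{3}$$

$$(\beta-1)(1+3\eta)-\beta(1+\eta)-m\ge\eta\beta-3\ge3\ell.\tag{4}$$

Let $\mathcal F$ be the convex set of bounded Borel functions $\psi:D\to\mathbb R$ with $\int_De^{-\psi}\le1$. For a probability measure $\nu$ on $K$, and $\xi\sim\nu$ independent of $X$, define

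$$J(\psi,\nu)=\mathbb E\psi(X)+\lambda\,\mathbb E[\psi(X+\xi)-\psi(X)].$$

**Lemma 6.2.** *For every $\nu$, there is $\psi\in\mathcal F$ with $J(\psi,\nu)\le H_{\rm adv}+24\beta$.*

**Proof:** We have $J(\psi,\nu)=\int_D Q\psi$, where $Q=\lambda\,p*\nu-(\lambda-1)p$. If $Q<0$ on a set of positive measure, take $\psi=\log|D|+s1_{\{Q<0\}}$ and let $s\to\infty$. We may therefore assume

$$p*\nu\ge e^{-\theta}p\quad\text{a.e.}\tag{5}$$

We will use Markov's inequality in the form

$$\Pr\big(f(X)>s\,p(X)\big)\le\frac1s\int f\qquad(f\ge0).\tag{6}$$

Let $\xi_1,\xi_2,\dots$ be independent with law $\nu$, and let $\Xi_k=\xi_1+\dots+\xi_k$. Define

$$F=p^{1/\beta},\qquad F_k(z)=\mathbb EF(z+\Xi_k),\qquad b_k=F_k^\beta,$$

$$\sigma=\frac1N\sum_{j=1}^N\nu^{*j},\qquad q_k=b_k*\sigma.$$

By Jensen's inequality, $b_k(z)\le\mathbb Ep(z+\Xi_k)$. Hence $q_k\le1$ and $\int q_k\le1$.

In Steps 1–4, fix an integer $k\in[\lambda,2\lambda]$, and put

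$$t=k\theta\in[1,3],\qquad A=\big(m+\beta(1+\eta)\big)t+\ell\le4\beta.$$

**Step 1: $q_k$ fits the data.** Consider the set of slowly leaking points,

$$G=\{z:F_k(z)\ge e^{-(1+\eta)t}F(z)\}.$$

On $G$ we have $p\le e^{\beta(1+\eta)t}b_k$. Define the positive linear operator $\mathcal Tf=(f1_{G^c})*\nu^{*k}$. By (5),

$$p\le e^t\,p*\nu^{*k}=e^t(p1_G)*\nu^{*k}+e^t\,\mathcal Tp\quad\text{a.e.}$$

Substitute this inequality repeatedly into its last term, and use $\mathcal Tf\le f*\nu^{*k}$ for $f\ge0$. Writing $r=\mathcal T^mp$ and using $mk\le N$, we obtain, almost everywhere,

$$p\le e^{mt}\Big(\sum_{i=1}^m(p1_G)*\nu^{*ik}+r\Big)\le e^{mt}\big(Ne^{\beta(1+\eta)t}q_k+r\big).\tag{7}$$

For $f\ge0$, the definition of $G$ gives

$$\int(\mathcal Tf)F=\int_{G^c}fF_k\le e^{-(1+\eta)t}\int fF.$$

Thus $\int rF\le e^{-(1+\eta)mt}$. The set $\{p<e^{-M-\ell}\}$ has probability at most $e^{-\ell}$, and outside it $F\ge e^{-(M+\ell)/\beta}$. By (3),

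$$\Pr\big(e^{mt}r(X)>p(X)/2\big)\le e^{-\ell}+2e^{(M+\ell)/\beta-\eta mt}\le3e^{-\ell}.$$

Combining this with (7) and $2N\le e^\ell$ gives

$$\Pr\big(q_k(X)<e^{-A}p(X)\big)\le3e^{-\ell}.\tag{8}$$

**Step 2: sensitive points carry little mass.** For $z$ with $F_k(z)>0$, let $\pi_z$ be the law of $(\xi_1,\dots,\xi_k)$ reweighted by

$$w=F(z+\Xi_k)/F_k(z).$$

The weight depends only on the sum of the steps. So all $k$ marginals of $\pi_z$ have the same $\nu$-density,

$$\rho_z(\xi)=F_{k-1}(z+\xi)/F_k(z).$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with Jensen's inequality, this gives

$$k\operatorname{Ent}(\rho_z)\le\mathbb E_{\pi_z}\log w\le\frac{\log\mathbb E_{\pi_z}w^{\beta-1}}{\beta-1}=\frac1{\beta-1}\log\frac{\mathbb Ep(z+\Xi_k)}{b_k(z)}.$$

Let $R$ be the set of $z$ with $F_k(z)>0$ and $\operatorname{Ent}(\rho_z)>(1+3\eta)\theta$. Solve the last display for $b_k(z)$ and integrate over $R$. By (4),

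$$\int_Rb_k\le e^{-(\beta-1)(1+3\eta)t}\le e^{-A-2\ell}.\tag{9}$$

**Step 3: adding a robust model.** Take a model $q^*=e^{-\psi^*}$ with $L_{\rm adv}\le H_{\rm adv}+1$. On $D$, put

$$g=\min\{1,q^*+e^{-M}\},\qquad u=-\log g\in[0,M].$$

Then $\int_Dg\le2$ and $u\le\max\{\psi^*,0\}$. For $x\in\operatorname{supp}p$, let $U(x)=\max_{\delta\in K}u(x+\delta)$. Since $0\in K$,

$$U(x)\le\max_{\delta\in K}\psi^*(x+\delta)+\log^+q^*(x).$$

Also $\int p\log^+q^*\le\int q^*=1$. Therefore

$$\mathbb EU(X)\le H_{\rm adv}+2.\tag{10}$$

Our candidates are the functions

$$\psi_k=\min\{-\log q_k,\ u+5\beta\}\quad\text{on }D.$$

They satisfy $0\le\psi_k\le2M$ and $\psi_k+\log2\in\mathcal F$.

Call $x$ *typical* for $k$ if $p(x)>0$ and

$$q_k(x)\ge e^{-A}p(x),\qquad\big((b_k1_R)*\sigma\big)(x)\le e^{-A-\ell}p(x),\qquad g(x)\le e^\ell p(x).$$

By (6), (8) and (9), $X$ is typical except with probability $6e^{-\ell}=6\lambda^{-3}$. Since $A+\ell\le5\beta$, every typical point satisfies

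$$\psi_k(x)=-\log q_k(x)\le-\log p(x)+4\beta.\tag{11}$$

**Step 4: the effect of one perturbation.** Suppose $k>\lambda$, and fix a typical $x$. With $V\sim\sigma$, put

$$q^\circ=\mathbb E\,(b_k1_{R^c})(x-V)\ge(1-e^{-\ell})\,q_k(x)>0.$$

Let $Z$ have the law of $x-V$ reweighted by $b_k1_{R^c}/q^\circ$, and let $\bar\rho=\mathbb E\rho_Z$. This is a probability density with respect to $\nu$. By convexity, $\operatorname{Ent}(\bar\rho)\le(1+3\eta)\theta$.

Whenever $b_k(z)>0$, we have $b_{k-1}(z+\xi)=b_k(z)\rho_z(\xi)^\beta$. Hence, for $\xi\in K$,

$$q_{k-1}(x+\xi)\ge q^\circ\,\mathbb E\big[\rho_Z(\xi)^\beta\big]\ge(1-e^{-\ell})\,q_k(x)\,\bar\rho(\xi)^\beta.$$

We also have $\psi_{k-1}(x+\xi)\le U(x)+5\beta$. Define $\gamma=U+5\beta-\psi_k$, which takes values in $[0,2M]$ on all of $\operatorname{supp}p$. By (11), the two bounds give

$$\psi_{k-1}(x+\xi)-\psi_k(x)\le\min\{\beta\log(1/\bar\rho(\xi)),\ \gamma(x)\}+2e^{-\ell}.$$

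Apply Lemma 6.1, and note that $(1+3\eta)\lambda\theta\le1+5\eta$ by (2). Since $\eta M=\beta$,

$$\lambda\,\mathbb E_\xi[\psi_{k-1}(x+\xi)-\psi_k(x)]\le(1+5\eta)(\beta+\gamma(x))+1\le\gamma(x)+13\beta.$$

Now average over $X$. Atypical points contribute at most $\lambda\cdot2M\cdot6\lambda^{-3}\le1$. Writing $e_k=\mathbb E\psi_k(X)$ and using $\gamma\ge0$, we get

$$\lambda\big(\mathbb E\psi_{k-1}(X+\xi)-e_k\big)\le\mathbb EU(X)-e_k+19\beta.\tag{12}$$

**Step 5: averaging over $k$.** By (10) and (12), for $\lambda<k\le2\lambda$,

$$J(\psi_{k-1},\nu)\le H_{\rm adv}+2+19\beta+(\lambda-1)(e_k-e_{k-1}).$$

The average of the last term over these $\lambda$ values of $k$ is $(1-1/\lambda)(e_{2\lambda}-e_\lambda)$. Gibbs' inequality gives $e_\lambda\ge h(X)-\log2$. From (11), $-\log p\ge0$ and the bound on atypical points, $e_{2\lambda}\le h(X)+4\beta+1$. So for some $k$,

$$J(\psi_{k-1}+\log2,\nu)\le H_{\rm adv}+23\beta+5\le H_{\rm adv}+24\beta.\qquad∎$$

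**One model for all perturbations.** We use the following case of the minimax theorem of Fan (1953). Suppose a real function is concave and continuous in one variable, which ranges over a compact convex Hausdorff set, and convex in the other, which ranges over a convex set. Then the maximum over the first variable and the infimum over the second can be exchanged.

The probability measures on $K$ form a weakly compact convex set, and $J$ is affine in each variable. It is continuous in $\nu$, because $\delta\mapsto\mathbb E\psi(X+\delta)$ is continuous for bounded $\psi$, by continuity of translation in $L^1$. Lemma 6.2 therefore gives a single $\psi\in\mathcal F$ with

$$\max_\nu J(\psi,\nu)\le H_{\rm adv}+24\beta+1.$$

Extend $\psi$ by zero and mollify it, obtaining a smooth $\tilde\psi$. Since $p\le1$, for every $\delta\in K$,

$$|\mathbb E\tilde\psi(X+\delta)-\mathbb E\psi(X+\delta)|\le\|\tilde\psi-\psi\|_{L^1(D)}.$$

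A fine enough mollification thus changes $\max_\nu J$ by at most one, and it has $\int_De^{-\tilde\psi}\le2$. The restriction of $e^{-\tilde\psi-1}$ to $D$ has mass less than one. Using a cutoff near $D$ and a Gaussian tail, extend it to a smooth model. This model satisfies

$$L_{\rm nat}+\lambda S_{\rm uni}\le H_{\rm adv}+25\beta\le3M.$$

Since $L_{\rm nat}\ge0$, we get $S_{\rm uni}\le3M/\lambda\le\Delta$. Since $\lambda\ge1$ and $S_{\rm uni}\ge0$, we get $L_{\rm uni}\le H_{\rm adv}+25\beta$. ∎

### 6.3 Proof of Theorem 4.1

**Part (a).** Scale so that $|K|=1$. Let $W$ be uniform on $K/n$, and let $\xi,\xi'$ be uniform on $K$, all independent. The data $X$ equals $W$ or $W+\xi$, with probability $1/2$ each. Then $M\le n\log(4n)$. Applying (F2) to $(1+1/n)K$ and $(2+1/n)K$ with equal weights gives

$$H_{\rm adv}\le\tfrac n2\log2+3.$$

A sample-specific attacker can leave $W$ fixed and move $W+\xi$ to $W+2\xi$. By (F1), every model therefore has $2L_{\rm adv}\ge\mathbb E\psi(W)+n\log2$. Hence

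$$\mathbb E\psi(W)\le2(L_{\rm adv}-H_{\rm adv})+6.$$

The entropy power inequality (Cover and Thomas, 2006) states that $e^{2h(Y+Y')/n}\ge e^{2h(Y)/n}+e^{2h(Y')/n}$ for independent $Y,Y'$. It gives $h(W+\xi+\xi')\ge\frac n2\log2$. Since $W+\xi'$ and $W+\xi$ have the same law,

$$
\begin{aligned}
S_{\rm uni}&\ge\mathbb E[\psi(X+\xi')-\psi(X)]\\
&=\tfrac12\big[\mathbb E\psi(W+\xi+\xi')-\mathbb E\psi(W)\big]\\
&\ge\tfrac n4\log2-(L_{\rm adv}-H_{\rm adv})-3.
\end{aligned}
$$

**Part (b).** Let $K$ have radius one. Write $n=2d$, let $B$ be the Euclidean unit ball of $\mathbb R^d$, and put $\Lambda=n^4$ and $\tau=n^{-2}$. Let $f$ be the density on $\mathbb R^d$ proportional to $(\Lambda^2-\|x\|^2)_+^2$. The ball $(1-1/n)\Lambda B$ has at least half the volume of $\Lambda B$, so $f\le2n^2/|\Lambda B|$.

We claim that, for $\xi$ uniform on $B$,

$$\mathbb Ef(x+\xi)\ge(1-\tau)f(x).\tag{13}$$

We may assume $t=\Lambda^2-\|x\|^2>0$. We must bound $\mathbb E(t-2x\cdot\xi-\|\xi\|^2)_+^2$ from below.

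- If $t\ge2n^2$, Jensen's inequality gives the bound $(t-1)^2\ge(1-\tau)t^2$.
- If $t<2n^2$, then $\|x\|\ge\Lambda/2$. A coordinate of $\xi$ is symmetric with density at most $\sqrt d$, so $-x\cdot\xi/\|x\|\ge1/(2n)$ with probability at least $1/4$. On this event the expression in parentheses is at least $n^3/2-1\ge2t$. The expectation is therefore at least $t^2$.

This proves (13).

Let $p_1$ be the product of the uniform density on $B/n$ with $f$. Let $p_2$ be its mirror image under exchange of the two blocks. The data has density $p=(p_1+p_2)/2$. Let $\nu_1$ and $\nu_2$ be uniform on $B\times\{0\}$ and $\{0\}\times B$, respectively. Put

$$v=\log(|B|\,|\Lambda B|),\qquad Q_0=\tfrac12(p_1*\nu_1+p_2*\nu_2).$$

Then $p_i\le2n^{d+2}e^{-v}$ and $Q_0\le2n^2e^{-v}$. The set $D$ is covered by $(1+1/n)B\times(\Lambda+1)B$ and its mirror image, so $M=O(n\log n)$. A sample-specific attacker can produce $Q_0$. By (F1) and (F2),

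$$v-\log(2n^2)\le H_{\rm adv}\le v+C.\tag{14}$$

*The universal optimum.* Apply (F2), with equal weights, to the sets $(j/n)B\times(\Lambda+1)B$ for $1\le j\le n+1$ and their mirror images. For every $\delta=(\delta_1,\delta_2)\in K$, the resulting model has

$$
\begin{aligned}
\mathbb E\psi(X+\delta)&\le v+\tfrac d2\log\big[(\|\delta_1\|+2/n)(\|\delta_2\|+2/n)\big]+C\log n\\
&\le v-\tfrac n4\log2+C\log n.
\end{aligned}
$$

The last step holds because the product is at most $(2^{-1/2}+2/n)^2$. Together with (14), this proves the first assertion.

*The lower bound for all models.* Put $\kappa=1/(1+\tau)$ and

$$Q=p+\kappa(p*\nu_1-p)+\kappa(p*\nu_2-p).$$

Then $Q=\kappa Q_0+r$, where

$$r=(1-2\kappa)p+\tfrac\kappa2(p_1*\nu_2+p_2*\nu_1).$$

By (13), $r\ge(1-2\kappa+\kappa(1-\tau))p=0$. Its mass is $1-\kappa\in[\tau/2,\tau]$, and $r/(1-\kappa)\le4n^{d+4}e^{-v}$. Apply (F1) to $Q_0$ and to $r/(1-\kappa)$. Every model satisfies

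$$L_{\rm nat}+2S_{\rm uni}\ge\int Q\psi\ge v-\log(2n^2)-\tau\log(4n^{d+4})\ge v-C\log n.$$

By (14), this proves the second assertion. ∎
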